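\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{tlemma}{Lemma}
\renewcommand{\thetlemma}{B.\arabic{tlemma}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{\bf Quantile-Only Regression with Many Groups:\\
Distribution-Free Inference and a Sharp Disclosure Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear model for group means is to be estimated from $K$ sample quantiles
in each of $G$ groups of size $n$. Existing theory bounds the discretization
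error by a power of $K$, for fixed $G$ and smooth, compactly supported
distributions. We construct a disclosure design that multiplies this bound by
$\exp\{-(2-\varepsilon)K^2/n\}$, uniformly in $G$. Its basic form requires
only bounded variances. As $G$ grows, $c\sqrt{n\log G}$ quantiles per group
with $c>1/2$ make the estimator asymptotically equivalent to regression on
the undisclosed sample means. The constant is exact. If $c<1/2$ and
$\log G=n^{o(1)}$, then no deterministic design admits any estimator that
attains the parametric rate uniformly over distributions with bounded variance.
\end{abstract}

\section{Introduction}

Many statistical releases describe each school, council or hospital by its
size and a list of quantiles. A user who wants to regress group means on
group characteristics must first rebuild the means from those quantiles. The
rebuilt means are biased. Sampling noise averages out across groups and this
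bias need not, so a release with more groups calls for a more accurate
reconstruction.

\citet{IN26} introduced quantile-only regression and proved the first
guarantees for it. Let $N$ be the total sample size. With $K$ evenly spaced
quantiles, their Theorem~1 and Lemma~2 give
\begin{equation}\label{eq_old}
 \hat{\bm\beta}-\bm\beta_0=O_p(N^{-1/2}+K^{-a}),
\end{equation}
where $a=1$ for Lipschitz quantile functions and $a=2$ for quantile functions
with bounded second derivative. In the second case they obtain centered
asymptotic normality when $K/N^{1/4}\to\infty$. These results assume a fixed
number $G$ of groups, compact supports, and smooth densities bounded away
from zero. The same restrictions appear in the December 2026 revision.
Discrete outcomes and diverging $G$ are left open, and no lower bound on the
rate is given.

Two questions follow. How many quantiles are enough when there are many
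groups and nothing is known about the shapes of their distributions? Could a
better grid or a better estimator manage with fewer? Our answer has three
parts.

First, the discretization term in \eqref{eq_old} can be made exponentially
smaller under weaker assumptions. For groups of size $n$ we give an explicit
grid and nonnegative weights such that
\begin{equation}\label{eq_new}
 \hat{\bm\beta}-\bm\beta_0
 =O_p\bigl(N^{-1/2}+K^{-a}e^{-(2-\varepsilon)K^2/n}\bigr),
\end{equation}
uniformly in $G$, for $C_0\log n\le K\le n/C_0$. The case $a=1$ needs only
bounded variances, so atoms, gaps and unbounded tails are allowed. The case
$a=2$ covers all quantile functions with bounded second derivative, and also
Gaussian, Laplace and lognormal outcomes. One estimator serves both cases.

Second, standard inference remains available when the groups far outnumber
the observations in each of them. If $K\ge c\sqrt{n\log G}$ with $c>1/2$, the
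estimator differs from the one based on sample means by $o_p(N^{-1/2})$. For
example, $G=n^4$ groups need about $\sqrt{n\log n}$ quantiles each. The
condition $K/N^{1/4}\to\infty$ would ask here for more quantiles than there
are observations in a group.

Third, $\frac12\sqrt{n\log G}$ is the exact threshold. Below it, root-$N$
consistency over the bounded-variance class fails for every estimator, linear
or not, and every deterministic choice of grids. The failure occurs within
the correctly specified linear model. It also shows that the constant $2$ in
\eqref{eq_new} is the best possible for that class.

Recovery of a mean from a few quantiles has long been studied in
meta-analysis \citep{Hozo05,Wan14}, and \citet{Wu26} compute the loss of
precision under normality. For noiseless values of a monotone function, the
optimal integration error is of order $1/K$ \citep{Kiefer57}. The further gain
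in \eqref{eq_new} comes from the randomness of sample quantiles. The
mechanism is the one behind the corrections of \citet{Sheppard98}: rounding a
smooth random variable to a fine lattice hardly changes its mean
\citep[see][]{Janson06}. Here the lattice must consist of integers and its
spacing must vary with the rank. We join lattices by cutoffs made of repeated
box convolutions, a standard device \citep[Section~1.3]{Hormander83}.

The scale $\sqrt{n\log G}$ is familiar from binomial mixtures and two-level
sampling \citep{Vinayak19,Bourarach26}. There it is the largest usable
polynomial degree, because binomial smoothing damps degree $j$ by roughly
$e^{-j^2/(2n)}$ \citep{Derriennic81,Lee26}. In those problems each group's
whole sample is available, so means are easy to estimate. Our lower bound
uses the method of two fuzzy hypotheses \citep[Section~2.7.4]{Tsybakov09}.
The work lies in building priors that suit an arbitrary grid, fix each group
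mean exactly, and lose nothing in the constant.

Section~\ref{sec_model} defines the design and the estimator.
Section~\ref{sec_upper} gives the upper bounds and Section~\ref{sec_lower} the
lower bound. Section~\ref{sec_conc} discusses their scope. Proofs are in
Supplemental Materials~A and~B.

\section{Model and Estimation}\label{sec_model}

Group $g=1,\dots,G$ has nonrandom characteristics $\bm X_g\in\mathbb R^d$ and
$n_g\ge2$ outcomes $Y_{gi}$, and $N=\sum_gn_g$. The outcomes have
distribution function $F_g$, quantile function $Q_g$, mean $m_g$ and variance
$\sigma_g^2$. Everything except $d$ may change with $N$. The sample quantile
at level $\tau$ is the order statistic $Y_{g(\lceil n_g\tau\rceil)}$. We
therefore describe a disclosure design by a nonrandom set
$\mathcal R_g\subset\{1,\dots,n_g\}$ of at most $K_g$ ranks. The researcher
sees $n_g$, $\bm X_g$ and $Y_{g(r)}$ for $r\in\mathcal R_g$.

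Fix $\varepsilon\in(0,1)$ and a small $\eta\le1/20$ such that $1/\eta$ is an
integer. For a group of size $n$ with a budget of $K$ quantiles, put
\[
 k=(1-\varepsilon/8)K,\qquad \lambda=4k^2/n,\qquad
 p=\lfloor\lambda\rfloor+2,\qquad v(x)=x(1-x).
\]
The intended distance between disclosed ranks near level $x$ is
\begin{equation}\label{eq_h}
 h(x)=\min\left\{\frac{\pi n\,v(x)^{1/2}}{k},\
 \frac{n\,v(x)^{3/4}}{\eta k},\ \frac{\eta^3n\,v(x)}{p}\right\}.
\end{equation}
The first entry spreads $k$ ranks according to the arcsine law. The other two
refine the tails at a small cost.

Let $x_i=1/(1+e^{-i\eta})$ and $h_i=\lfloor h(x_i)\rfloor$ for
$i\in\mathbb Z$, and let $\mathcal I=\{i:h(x_i)\ge1/\eta\}$. For $i$ in or
adjacent to $\mathcal I$, let $Z_i$ be a sum of $2p$ independent uniform
variables on $\{0,\dots,h_i/\eta-1\}$, with the $Z_i$ independent. They serve
only to define the nonrandom sequences
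\[
 \Phi_i(r)=P(nx_i+Z_{i-1}+Z_i\le r),\qquad \chi_i=\Phi_i-\Phi_{i+1}.
\]
The reconstruction weights are
\begin{equation}\label{eq_w}
 w_r=\frac1n\Bigl[1+\sum_{i\in\mathcal I}\chi_i(r)
 \bigl(h_i\one\{h_i\text{ divides }r\}-1\bigr)\Bigr],
 \qquad r=1,\dots,n,
\end{equation}
and the ranks with $w_r\ne0$ are disclosed. Thus every $h_i$th order statistic
is reported between levels $x_i$ and $x_{i+1}$, and neighboring lattices are
blended over a short overlap.

\begin{lemma}[Validity of the design]\label{lem_design}
If $\eta$ is small enough given $\varepsilon$, and $C_0$ is large enough given
$\eta$, then for $C_0\log n\le K\le n/C_0$ the weights are nonnegative and sum
to one, and at most $K$ of them are nonzero.
\end{lemma}

From now on $\eta$ and $C_0$ are constants chosen in this order, depending
only on $\varepsilon$. With $w_{gr}$ computed from $(n_g,K_g)$, set
\[
 \hat m_g=\sum_rw_{gr}Y_{g(r)},\qquad
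 \bm\Sigma_N=\sum_g\frac{n_g}N\bm X_g\bm X_g',\qquad
 \hat{\bm\beta}=\bm\Sigma_N^{-1}\sum_g\frac{n_g}N\bm X_g\hat m_g .
\]
The regression step is that of \citet{IN26}; the grid and the weights are
different. Let $\tilde{\bm\beta}$ be the infeasible estimator that uses the
sample mean $\bar Y_g$ in place of $\hat m_g$.

\section{Asymptotic Theory: Disclosure above the Threshold}\label{sec_upper}

\subsection{Assumptions}

All bounds in the assumptions are uniform in $g$ and $N$.

\begin{assumption}[Sampling]\label{ass_sample}
The sizes $n_g$ are nonrandom, and the $Y_{gi}\sim F_g$ are independent.
\end{assumption}

\begin{assumption}[Linear Means]\label{ass_linear}
The means satisfy $m_g=\bm X_g'\bm\beta_0$. The norms $\|\bm X_g\|$ are
bounded, and the smallest eigenvalue of $\bm\Sigma_N$ is bounded away from
zero.
\end{assumption}

\begin{assumption}[Outcome Distributions]\label{ass_dist}
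One of the following holds.
\begin{itemize}
\item[(i)] The variances $\sigma_g^2$ are bounded. In this case put $a=1$.
\item[(ii)] In addition, $Q_g$ is locally absolutely continuous on $(0,1)$,
$Q_g'$ has a right-continuous version of locally bounded variation, and
$Q_g'(1/2)+\int_0^1v^{5/4}\,|dQ_g'|$ is bounded. In this case put $a=2$.
\end{itemize}
\end{assumption}

\begin{assumption}[Disclosure]\label{ass_design}
Each group uses the design \eqref{eq_w}, with
$C_0\log n_g\le K_g\le n_g/C_0$.
\end{assumption}

Random sampling of individuals gives Assumption~\ref{ass_sample} after
conditioning on group membership. For a fixed finite family of distributions,
parts (i) and (ii) of Assumption~3 in \citet{IN26} imply the corresponding
parts of Assumption~\ref{ass_dist}. Our part (ii) also allows
$|Q_g''|\le Cv^{-b}$ for any $b<9/4$. It therefore covers the Gaussian and
Laplace errors that those authors examine by simulation.

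\subsection{Reconstruction Error and Convergence Rate}

\begin{lemma}[Mean Reconstruction Error]\label{lem_mean}
Under Assumptions~\ref{ass_sample}, \ref{ass_dist} and~\ref{ass_design},
\[
 |E\hat m_g-m_g|\le CK_g^{-a}e^{-(2-\varepsilon)K_g^2/n_g},\qquad
 \Var(\hat m_g-\bar Y_g)\le CK_g^{-2}n_g^{1-a}.
\]
\end{lemma}

Only the bias gains the exponential factor. This is enough, because the
centered errors are independent across groups. Define
\[
 b_N=\sum_g\frac{n_g}N\,K_g^{-a}e^{-(2-\varepsilon)K_g^2/n_g},\qquad
 \rho_N=\sum_g\frac{n_g}N\,\frac{n_g^{2-a}}{K_g^2}.
\]

\begin{theorem}[Regression Error Decomposition]\label{thm_main}
Under Assumptions~\ref{ass_sample}--\ref{ass_design},
$\hat{\bm\beta}=\tilde{\bm\beta}+\bm B_N+\bm R_N$, where $\bm B_N$ is
nonrandom, $E\bm R_N=\bm0$, and
\[
 \|\bm B_N\|\le Cb_N,\qquad N\,E\|\bm R_N\|^2\le C\rho_N .
\]
Moreover,
\[
 \bigl(E\|\hat{\bm\beta}-\bm\beta_0\|^2\bigr)^{1/2}\le C\,(N^{-1/2}+b_N).
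\]
The constant $C$ depends only on $\varepsilon$ and the bounds in the
assumptions. In particular, it does not depend on $G$.
\end{theorem}

For equal sizes and budgets this is \eqref{eq_new}. When $G$ is fixed, it
gives the rates \eqref{eq_old} without compact support or a lower bound on the
density, and for $a=1$ without any smoothness. When $G$ grows, the
exponential factor determines how many quantiles are needed.

\subsection{Sufficient Conditions for $\sqrt N$ Consistency}

Given $c>1/2$, choose $\varepsilon$ so that $(2-\varepsilon)c^2\ge1/2$.

\begin{proposition}[Equivalence to regression on sample means]\label{prop_root}
Let Assumptions~\ref{ass_sample}--\ref{ass_design} hold, together with one of
the following conditions:
\begin{itemize}
\item[(a)] $a=1$, $G\to\infty$, and $K_g\ge c\sqrt{n_g\log G}$ for all $g$;
\item[(b)] $a=1$, $G$ is bounded, and $\min_gK_g/\sqrt{n_g}\to\infty$;
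\item[(c)] $a=2$ and $\min_gK_g/N^{1/4}\to\infty$;
\item[(d)] $a=2$, $n_g=n$, $G/n\to\infty$, and $K_g\ge c\sqrt{n\log(G/n)}$ for
all $g$.
\end{itemize}
Then $\sqrt N\,b_N\to0$ and $\rho_N\to0$. Hence
$N\,E\|\hat{\bm\beta}-\tilde{\bm\beta}\|^2\to0$, uniformly over the
distributions allowed by the assumptions.
\end{proposition}

In case (a), the budget $K_g=\lceil c\sqrt{n_g\log G}\,\rceil$ eventually
satisfies Assumption~\ref{ass_design} whenever $\log G=o(\min_gn_g)$. The
group sizes need not be balanced.

\subsection{Asymptotic Normality and Feasible Inference}

Let
\[
 \bm V_N=\bm\Sigma_N^{-1}\Bigl(\sum_g\frac{n_g}N\sigma_g^2\bm X_g\bm X_g'\Bigr)
 \bm\Sigma_N^{-1},\qquad
 \hat\sigma_g^2=\sum_rw_{gr}(Y_{g(r)}-\hat m_g)^2,
\]
and define $\widehat{\bm V}_N$ by substituting $\hat\sigma_g^2$ for
$\sigma_g^2$. Rebuilding the second moment in this way follows the
density-free variance estimator of \citet[Supplemental Material~H]{IN26}.

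\begin{theorem}[Asymptotic normality]\label{thm_clt}
Let Assumptions~\ref{ass_sample}--\ref{ass_design} hold. Suppose that
$\min_gn_g\to\infty$, $\rho_N\to0$, $\bm V_N\to\bm V_\beta$, and the variables
$(Y_{g1}-m_g)^2$ are uniformly integrable. Then
\[
 \sqrt N(\hat{\bm\beta}-\bm\beta_0-\bm B_N)\xrightarrow{d}
 \mathcal N(\bm0,\bm V_\beta),\qquad
 \widehat{\bm V}_N\xrightarrow{p}\bm V_\beta .
\]
Under any of the conditions of Proposition~\ref{prop_root}, the term $\bm B_N$
can be omitted.
\end{theorem}

When $a=2$, the condition $\rho_N\to0$ is automatic. For a fixed finite family
of distributions, so is uniform integrability.

\section{Disclosure below the Threshold: A Minimax Lower Bound}\label{sec_lower}

The rank sets $\mathcal R_g$ are now arbitrary and may differ across groups.
Let $\mathcal P_N$ consist of all $(F_1,\dots,F_G)$ such that $\sigma_g\le1$
and $m_g=\bm X_g'\bm\beta_0$ for all $g$ and some $\bm\beta_0$. Sampling and
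covariates are as in Assumptions~\ref{ass_sample} and~\ref{ass_linear}.

\begin{theorem}[Failure of $\sqrt N$ consistency]\label{thm_lower}
Suppose that $G\to\infty$, $\max_gn_g=O(N/G)$ and
$\log\log G=o(\log\min_gn_g)$. Let $0<c<1/2$, and suppose that
$|\mathcal R_g|\le c\sqrt{n_g\log G}$ for every $g$. Then, for every $A>0$,
\[
 \liminf_{N\to\infty}\ \inf_{\check{\bm\beta}}\ \sup_{\mathcal P_N}\
 P\bigl\{\sqrt N\|\check{\bm\beta}-\bm\beta_0\|\ge(\log G)^A\bigr\}\ge\frac12 .
\]
The infimum is over all estimators based on the disclosed order statistics.
The bound still holds if $Y_{g(r+1)}$ is disclosed along with each $Y_{g(r)}$,
$r<n_g$, so it also covers interpolated sample quantiles.
\end{theorem}

The growth condition allows $G$ to diverge arbitrarily slowly, or faster than
every power of the group size. Combining the theorem with
Proposition~\ref{prop_root}(a) locates the threshold.

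\begin{corollary}[Sharp disclosure threshold]\label{cor_sharp}
Let $n_g=n$, $G\to\infty$ and $\log G=n^{o(1)}$, and let
$K/\sqrt{n\log G}\to c\in(0,\infty)$. If $c>1/2$, some design with $K$
quantiles per group admits an estimator that is $\sqrt N$-consistent uniformly
over $\mathcal P_N$. If $c<1/2$, none does.
\end{corollary}

In particular, no method satisfies \eqref{eq_new} uniformly over
$\mathcal P_N$ with $2-\varepsilon$ replaced by a constant above $2$. Such a
method would be $\sqrt N$-consistent for some $c<1/2$.

Theorem~\ref{thm_lower} rests on a statement about one group. A prior on $F$
induces a law for the disclosed data: draw $F$ once, and then draw the $n$
observations from $F$.

\begin{lemma}[Indistinguishable means]\label{lem_one}
Fix $0<c<1/2$ and $A\ge1$. Let $L=\log G\to\infty$ and $\log L=o(\log n)$. For
any rank set with $|\mathcal R|\le c\sqrt{nL}$ and any
$|\mu|\le L^A/\sqrt{nG}$, there are two priors with the following properties.
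They are carried by distributions on a common finite set, with variance at
most one and with mean exactly $0$ and exactly $\mu$, respectively. The induced
laws $p_0,p_1$ of the order statistics with ranks in
$\mathcal R\cup(\mathcal R+1)$ satisfy
\[
 \mathcal D=\sum\frac{(p_1-p_0)^2}{p_1+p_0}=o(1/G),
\]
uniformly in $\mathcal R$ and $\mu$.
\end{lemma}

Both priors use quantile functions with many small jumps at random levels. An
oscillating change in the law of those levels moves the mean while barely
affecting the disclosed data. A rare upper component cancels the random part
of the mean, so that the linear model holds exactly. Averaging over the jumps
keeps that component from revealing the change.

\begin{remark}[Bounded $G$]
The order $\sqrt{n_g}$ in Proposition~\ref{prop_root}(b) is also necessary, by
a simpler argument. Some open subinterval of $[0,n_g]$ of length
$n_g/(K_g+1)$ contains no disclosed rank. Call its midpoint $n_gu_g$. Let the
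outcome equal $u_g-1$ with probability $u_g-m_g$, and $u_g$ otherwise, where
$|m_g|\le1/(4K_g+4)$. By Chebyshev's inequality, the number of low outcomes
falls in that subinterval with probability at least $1-4(K_g+1)^2/n_g$. On
this event the disclosed values do not depend on $m_g$. If $G$ is bounded and
$K_g+1=o(\sqrt{n_g})$ for all $g$, coefficients at distance of order
$1/\max_g(K_g+1)$ therefore cannot be distinguished.
\end{remark}

\section{Conclusion}\label{sec_conc}

Without shape restrictions, quantiles can replace sample means in a regression
on many groups once each group reports slightly more than
$\frac12\sqrt{n\log G}$ of them. A fixed fraction fewer does not suffice.

The upper bounds concern the design \eqref{eq_w}. Unlike the results of
\citet{IN26}, they do not apply to an arbitrary grid that has already been
published. The design reports the extreme order statistics, and we have not
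optimized $C_0$ for small samples. The lower bound concerns nonrandom ranks
and the bounded-variance class. We do not determine the exact threshold under
Assumption~\ref{ass_dist}(ii), or for randomized designs.

\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Supplemental Material A: Proofs}

Write $\nabla f(r)=f(r)-f(r-1)$. For a random variable, $\|\cdot\|_q$ is the
$L^q$ norm. In A-1 and in Lemmas~\ref{lem_sums} and~\ref{lem_binom}, $C$ is an
absolute constant and $C_\eta$ depends only on $\eta$. Elsewhere constants may
depend on the fixed parameters of the statement being proved.

\subsection*{A-1\quad Proof of Lemma~\ref{lem_design}}

\begin{proof}
\textbf{Step 1: the cutoffs.}
If $x=1/(1+e^{-\theta})$, then $dx/d\theta=v(x)$ and
$|d\log v(x)/d\theta|\le1$. Hence $v$ and $h$ vary by a factor of at most
$e^\eta$ on each $[x_i,x_{i+1}]$. Also $\mathcal I$ is a finite symmetric
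interval of integers, nonempty for large $C_0$. Put
$\Delta_i=n(x_{i+1}-x_i)$. The third entry of \eqref{eq_h} gives
\[
 \Delta_i\ge e^{-\eta}\eta nv(x_i)\ge e^{-\eta}p\,h(x_i)/\eta^2,
 \qquad
 0\le Z_{i-1}+Z_i\le\frac{2p(h_{i-1}+h_i)}\eta\le5\eta\Delta_i .
\]
Thus $\Phi_i$ reaches one before $\Phi_{i+1}$ leaves zero. It follows that
$\chi_i\ge0$, that $\sum_{i\in\mathcal I}\chi_i\le1$, and that $\chi_i$ is
supported in
\[
 J_i=[nx_i,\ nx_{i+1}+5\eta\Delta_{i+1}]\subset[nx_i,nx_{i+2}).
\]
So $w_r\ge0$, and each integer lies in at most two of the $J_i$.
Lemma~\ref{lem_sums}, whose proof uses only this step, gives
$\sum_r(nw_r-1)=D_1(n)=0$.

\step{Step 2: the number of ranks.}
If $w_r>0$, then either $\sum_i\chi_i(r)<1$, or $r$ is a multiple of $h_i$ in
$J_i$ for some $i\in\mathcal I$. The sum $\sum_i\chi_i$ telescopes, and it
equals one on $[nx_{\min\mathcal I+1},nx_{\max\mathcal I+1})$. In the first
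case, therefore, $h(r/n)\le2/\eta$. By \eqref{eq_h} and $k^2/n\le p$, there
are at most $C_\eta\{p+k(k/n)^{1/3}\}$ such ranks.

For $i\in\mathcal I$ we have $h_i\ge(1-\eta)h(x_i)$ and
$\Delta_i/h_i\ge1/\eta$. So $J_i$ contains at most
$(1+C\eta)\int_{x_i}^{x_{i+1}}n\,dx/h(x)$ multiples of $h_i$. On the range of
integration $h\ge1$, and hence $v\ge p/n$. Bound $1/h$ by the sum of the three
reciprocals in \eqref{eq_h}, and use $\int_0^1v^{-1/2}=\pi$ and
$\int_0^1v^{-3/4}<\infty$. The total number of ranks is at most
\[
 (1+C\eta)k+C_\eta\{p\log(en/p)+k(k/n)^{1/3}\}.
\]
Finally, $p\log(en/p)\le C\{\log n+k\,(k/n)\log(n/k)\}$. For large $C_0$ the
total is thus at most $(1+C\eta)k$, which is at most $K$ for small $\eta$.
\end{proof}

\subsection*{A-2\quad Proof of Lemma~\ref{lem_mean}}

\begin{proof}
Drop the index $g$. Let $F_n$ be the empirical distribution function, and let
$D_t$ and $\Gamma_t$ be as in Supplemental Material~B. Summation by parts gives
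\begin{equation}\label{eq_R}
 R=\hat m-\bar Y=-\frac1n\sum_{r=1}^{n-1}D_1(r)(Y_{(r+1)}-Y_{(r)})
 =-\frac1n\int D_1(nF_n(y))\,dy .
\end{equation}
Write $\mathcal E=e^{-(2-\varepsilon)K^2/n}$.

\step{Step 1: bounded variance.}
The count $nF_n(y)$ has law $\mathrm{Bin}(n,F(y))$ for every $F$. Chebyshev's
inequality gives
\[
 \int v(F(y))^{3/4}dy\le\int\min\{1,(\sigma/|y-m|)^{3/2}\}\,dy=6\sigma .
\]
By \eqref{eq_R}, Minkowski's inequality and \eqref{eq_moment} with $s=0$, we
have $\|R\|_2\le C\sigma/K$. By Fubini's theorem and \eqref{eq_Gamma}, we have
$|ER|\le C\sigma\mathcal E/K$. This proves the case $a=1$.

\step{Step 2: reduction in the smooth case.}
Write $Y_i=Q(U_i)$ with $U_i$ independent and uniform. Put
$S(u)=\#\{i:U_i\le u\}$ and $I(x)=\int_0^xD_1(S(u))\,du$. Then
$R=-n^{-1}\int_0^1D_1(S(u))Q'(u)\,du$, and the integrand vanishes outside
$[U_{(1)},U_{(n)}]$. The contribution of $u\le1/2$ is
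\[
 -\frac1n\Bigl\{Q'(1/2)I(1/2)-\int_{(0,1/2]}I(x)\,dQ'(x)\Bigr\}.
\]
By Assumption~\ref{ass_dist}(ii) and Minkowski's inequality, this contribution
obeys both claimed bounds if, for $x\le1/2$,
\begin{equation}\label{eq_I}
 |EI(x)|\le CnK^{-2}\mathcal E\,x^{3/2},\qquad
 \sd\{I(x)\}\le C\sqrt n\,K^{-1}x^{5/4}.
\end{equation}

\step{Step 3: proof of \eqref{eq_I}.}
By \eqref{eq_deriv}, $EI(x)=\Gamma_2(x)/(n+1)$, so the first bound follows
from \eqref{eq_Gamma}. The counting process $S$ has intensity
$\{n-S(u)\}/(1-u)=n-\{S(u)-nu\}/(1-u)$. Hence
\[
 D_2(S(x)-1)=\int_0^xD_1(S(u-))\,dS(u)
 =\mathcal M(x)+nI(x)-\int_0^xD_1(S(u))\frac{S(u)-nu}{1-u}\,du,
\]
where $\mathcal M$ is a centered martingale. We have
$\|D_1(S(u))\|_4\le C(n/K)u^{3/4}$ by \eqref{eq_moment}, and
$\|S(u)-nu\|_4\le C\sqrt n$. So the last integral has $L^2$ norm at most
$Cn^{3/2}K^{-1}x^{7/4}$. The martingale isometry gives
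\[
 E\mathcal M(x)^2\le2n\int_0^xED_1(S(u))^2\,du\le Cn^3K^{-2}x^{5/2}.
\]
For $S\sim\mathrm{Bin}(n,x)$, the Efron--Stein inequality reads
$\Var f(S)\le xE[(n-S)\{f(S+1)-f(S)\}^2]$. Therefore
\[
 \Var\{D_2(S(x)-1)\}\le nx\,ED_1(S(x))^2\le Cn^3K^{-2}x^{5/2}.
\]
These three estimates give the second bound in \eqref{eq_I}.

For $u>1/2$, use $\int_x^1D_1(S(u))\,du$ in place of $I(x)$. Its mean is
$-\Gamma_2(x)/(n+1)$. Its variance is bounded by the same argument applied to
the variables $1-U_i$ and the sequence $D_1(n-\cdot)$, since
\eqref{eq_moment} is symmetric in $u$ and $1-u$.
\end{proof}

\subsection*{A-3\quad Proofs of Theorem~\ref{thm_main} and
Proposition~\ref{prop_root}}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
We have
$\hat{\bm\beta}-\tilde{\bm\beta}
=\bm\Sigma_N^{-1}\sum_g(n_g/N)\bm X_g(\hat m_g-\bar Y_g)$.
Let $\bm B_N$ be its mean and $\bm R_N$ its centered part. Their bounds follow
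from Lemma~\ref{lem_mean} and independence across groups. Also
$E\|\tilde{\bm\beta}-\bm\beta_0\|^2\le C/N$. If $a=2$, then $\rho_N\le1$. If
$a=1$, separating the groups with $K_g^2<n_g$ gives
\[
 \frac{\rho_N}N\le\frac1N+\sum_{g:K_g^2<n_g}\Bigl(\frac{n_g}{NK_g}\Bigr)^2
 \le\frac1N+e^4b_N^2 .
\]
The risk bound follows in both cases.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_root}]
Note that $\sum_g\sqrt{n_g}\le\sqrt{GN}$. In case (a),
$\rho_N\le1/(c^2\log G)$ and
\[
 b_N\le\sum_g\frac{\sqrt{n_g}}{cN\sqrt{G\log G}}\le\frac1{c\sqrt{N\log G}}.
\]
In case (b), $\rho_N\to0$ and $b_N=o(\sum_g\sqrt{n_g}/N)=o(N^{-1/2})$. In cases
(c) and (d), $\rho_N\le\max_gK_g^{-2}\to0$. In case (c),
$b_N\le\max_gK_g^{-2}=o(N^{-1/2})$. In case (d),
$b_N\le(n/G)^{1/2}/\{c^2n\log(G/n)\}=o(N^{-1/2})$.
\end{proof}

\subsection*{A-4\quad Proof of Theorem~\ref{thm_clt}}

\begin{proof}
Uniform integrability and Assumption~\ref{ass_linear} give Lindeberg's
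condition for
\[
 \sqrt N(\tilde{\bm\beta}-\bm\beta_0)
 =N^{-1/2}\sum_{g,i}\bm\Sigma_N^{-1}\bm X_g(Y_{gi}-m_g),
\]
whose covariance matrix is $\bm V_N$. Since
$\sqrt N\bm R_N\xrightarrow{p}\bm0$, the limit law follows.

For the variance estimator, summation by parts as in \eqref{eq_R} gives, in
each group,
\[
 \hat\sigma^2-\frac1n\sum_i(Y_i-m)^2
 =-\frac2n\int D_1(nF_n(y))(y-m)\,dy-(\hat m-m)^2 .
\]
Lemma~\ref{lem_sums}, \eqref{eq_h} and Jensen's inequality give
\[
 E|D_1(nF_n(y))|\le Cn\min\{K^{-1},v(F(y))\}.
\]
Split the integral at $|y-m|=y_0$ and apply Lemma~\ref{lem_mean} to the last
term. The expected absolute value of the right-hand side is at most
\[
 C\bigl\{y_0^2/K+E[(Y-m)^2\one\{|Y-m|>y_0\}]+n^{-1}+K^{-2}\bigr\}.
\]
Letting first $N$ and then $y_0$ tend to infinity shows that this expectation
vanishes uniformly in $g$. Finally,
$N^{-1}\sum_{g,i}\bm X_g\bm X_g'\{(Y_{gi}-m_g)^2-\sigma_g^2\}
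\xrightarrow{p}\bm0$ by the weak law for uniformly integrable independent
arrays. Hence $\widehat{\bm V}_N-\bm V_N\xrightarrow{p}\bm0$.
\end{proof}

\subsection*{A-5\quad Proof of Lemma~\ref{lem_one}}

\begin{proof}
Set
\[
 M=\lceil L^{2A+6}\rceil,\qquad \delta=L^{-6A-22},\qquad
 \kappa=(\delta/L)^2,\qquad T=n+M .
\]
Every fixed power of $L$ is $n^{o(1)}$. Apply Lemma~\ref{lem_pert} with
$b=6A+22$ and $\mathcal Z=\{r/(1-2\kappa):r\in\mathcal R\}$ to obtain $q$,
$\phi=\phi_1+\phi_2$ and $\gamma$.

\step{Step 1: a family whose mean does not depend on the jump levels.}
Let $u=(u_1,\dots,u_M)\in(0,1)^M$ and $|t|\le1$. An observation is generated
from a uniform variable $U$ and an independent label $\ell$ as follows.
\begin{itemize}
\item With probability $1-2\kappa$, $\ell=0$ and
$Y=\dfrac{\kappa}{1-2\kappa}\cdot\dfrac{\#\{j:u_j<U\}}M\in[0,1)$.
\item With probability $\kappa/M$ for each $j=1,\dots,M$, $\ell=j$ and
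$Y=1+\one\{U<u_j\}$.
\item With probability $\kappa$, $\ell=*$ and $Y=(3+\xi)/2$, where $\xi=\pm1$
with probabilities $(1\pm t)/2$, independently of $U$.
\end{itemize}
Put $\xi=0$ when $\ell\ne*$. With $\bar u=M^{-1}\sum_ju_j$,
\[
 EY=\kappa(1-\bar u)+\kappa(1+\bar u)+\kappa(3+t)/2=\kappa(7+t)/2,
 \qquad EY^2\le9\kappa .
\]
So $(Y-7\kappa/2)/(3\sqrt\kappa)$ has mean $t\sqrt\kappa/6$ and variance at
most one, for every $u$. This increasing affine map does not affect
$\mathcal D$, and we continue to work with $Y$.

Under the first prior, $u$ is uniform on $(0,1)^M$ and the signs are fair.
Under the second, $t=6\mu/\sqrt\kappa$ and $u$ has density $1+t\psi/2$, where
$\psi=\sum_jq'(u_j)$. This is a probability density. Indeed $\int_0^1q'=0$,
and Lemma~\ref{lem_pert}(i) gives, eventually,
\begin{equation}\label{eq_tilt}
 \|t\psi\|_\infty\le\frac{6L^A}{\sqrt{\kappa nG}}\,M\sqrt T\,G^{1/2-\gamma}
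 \le G^{-\gamma/2}.
\end{equation}

\step{Step 2: linearization.}
From here on, expectations and norms refer to the joint law of $u$ and
$(U_i,\ell_i,\xi_i)_{i\le n}$ under the first prior. The likelihood ratio of
the second joint law is $(1+t\psi/2)\Lambda$, where
$\Lambda=\prod_i(1+t\xi_i)$. Put $x=n\kappa t^2\le36L^{2A}/G$. The $\xi_i$ are
independent and centered with variance $\kappa$, so
\[
 \|\Lambda-1\|_2^2\le e^x-1\le2x,\qquad
 \Bigl\|\Lambda-1-t\sum_i\xi_i\Bigr\|_2^2\le e^x-1-x\le x^2 .
\]
Let $f$ be a function of the disclosed order statistics with $|f|\le1$. By
\eqref{eq_tilt},
\begin{equation}\label{eq_lin}
 \sum f\,(p_1-p_0)=\frac t2E\Bigl[f\Bigl(\psi+2\sum_i\xi_i\Bigr)\Bigr]
 +O\bigl((x+G^{-\gamma/2}\sqrt x)\|f\|_2\bigr).
\end{equation}

The variables $U_1,\dots,U_n,u_1,\dots,u_M$ are $T$ independent uniforms, and
$f$ depends on them only through their ordering. That ordering is independent
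of their order statistics. If $R_j$ is the rank of $u_j$ among all $T$ points,
\eqref{eq_beta_diff} therefore gives
\[
 E[f\psi]=\sum_jE[f\,T\nabla\phi(R_j)].
\]
Each $R_j$ is uniform on $\{1,\dots,T\}$. By Lemma~\ref{lem_pert}(iii) and
$\delta=L\sqrt\kappa$,
\begin{equation}\label{eq_phi2}
 \Bigl|\sum_jE[f\,T\nabla\phi_2(R_j)]\Bigr|
 \le ML^4\sqrt\delta\,\sqrt{\kappa T}\,\|f\|_2 .
\end{equation}

\step{Step 3: moving one jump.}
Fix $j$. Condition on the labels, the signs and the ordering of the $T-1$
points other than $u_j$. The rank $R_j$ is still uniform. Let $f_r$ be the
value of $f$ when $R_j=r$. Summation by parts gives
\begin{equation}\label{eq_move}
 E[f\,T\nabla\phi_1(R_j)]=-E\sum_{r=1}^{T-1}\phi_1(r)(f_{r+1}-f_r).
\end{equation}
The difference $f_{r+1}-f_r$ is the effect of moving $u_j$ past the $r$th of
the other points. It vanishes unless that point is some $U_i$ with label $0$
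or label $j$.

Consider label $0$. These outcomes are nondecreasing in $U_i$ and lie below
all other outcomes. The move therefore changes just one order statistic,
whose rank is the rank of $U_i$ among the points with label $0$. Only ranks in
$\mathcal R\cup(\mathcal R+1)$ affect $f$. Let $O_\nu$ count the nonzero labels
attached to the $\nu$ smallest of $U_1,\dots,U_n$. Bernstein's maximal
inequality, with $y=\delta\sqrt T/4=L\sqrt{\kappa T}/4\le\kappa T$, gives
\[
 P\Bigl(\max_{\nu\le n}|O_\nu-2\kappa\nu|>y\Bigr)
 \le2\exp\Bigl(-\frac{y^2}{4n\kappa+2y/3}\Bigr)\le2e^{-L^2/80}.
\]
If $U_i$ has rank $\nu$ in the sample, then its rank among the points with
label $0$ is $\nu-O_\nu$, and $|r-\nu|\le M$. Outside the displayed event, a
move that affects $f$ thus has
\[
 \mathrm{dist}(r,\mathcal Z)\le M+(y+1)/(1-2\kappa)\le\delta\sqrt T,
\]
so $\phi_1(r)=0$. In total, label $0$ contributes
$O(|\mathcal R|L^2e^{-L^2/80})$ to \eqref{eq_move}.

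Consider label $j$. The move changes $Y_i$ from $1$ to $2$ and changes nothing
else. Let $\partial_if$ be the value of $f$ with $Y_i$ set to $2$, minus its
value with $Y_i$ set to $1$. Let $R_j^{(i)}$ be the rank of $u_j$ among the
$T-1$ points other than $U_i$. The term of the sum in \eqref{eq_move} that
belongs to $U_i$ is $\phi_1(R_j^{(i)})\partial_if$, evaluated with $u_j$
replaced by $U_i$. Before this replacement the expression involves neither
$U_i$ nor $\ell_i$. Since $U_i$ and $u_j$ are independent uniforms, the
replacement does not change its expectation. Summing over $i$ and $j$, we get
\begin{equation}\label{eq_phi1}
 \sum_jE[f\,T\nabla\phi_1(R_j)]
 =-\frac\kappa M\sum_{i,j}E[\phi_1(R_j^{(i)})\,\partial_if]
 +O(M|\mathcal R|L^2e^{-L^2/80}).
\end{equation}

\step{Step 4: cancellation.}
For any bounded function $g$ of the $T$ uniforms,
\begin{equation}\label{eq_coin}
 2E[f\xi_ig]=\kappa E[g\,\partial_if].
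\end{equation}
Put $g_i=1-M^{-1}\sum_j\phi_1(R_j^{(i)})$. By \eqref{eq_coin}, the sum of
$2E[f\sum_i\xi_i]$ and the main term of \eqref{eq_phi1} is
\[
 \kappa\sum_iE[g_i\,\partial_if]=2E\Bigl[f\sum_i\xi_ig_i\Bigr].
\]
The ranks $R_1^{(i)},\dots,R_M^{(i)}$ form a sample without replacement from
$\{1,\dots,T-1\}$. On that set $\phi_1$ has average one and is bounded by
$L^2$. Hence $Eg_i^2\le L^4/M$. The $\xi_i$ are independent of the uniforms,
so
\begin{equation}\label{eq_lln}
 \Bigl\|\sum_i\xi_ig_i\Bigr\|_2^2=\kappa\sum_iEg_i^2\le n\kappa L^4/M .
\end{equation}

\step{Step 5: conclusion.}
We have $|t|\sqrt{n\kappa}\le6L^A/\sqrt G$, and
$L^A(ML^4\sqrt\delta+L^2/\sqrt M)\le C/L$. Also $|t|\,|\mathcal R|\,ML^2$ is at
most a fixed power of $L$. Inserting \eqref{eq_phi2}, \eqref{eq_phi1} and
\eqref{eq_lln} into \eqref{eq_lin} gives
\[
 \sum f\,(p_1-p_0)\le\frac{C\|f\|_2}{L\sqrt G}+o(1/G).
\]
Take $f=(p_1-p_0)/(p_1+p_0)$, with $0/0=0$. The left-hand side is
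$\mathcal D$, and $\|f\|_2^2\le\mathcal D$. It follows that
$\mathcal D\le C/(L^2G)+o(1/G)$.
\end{proof}

\subsection*{A-6\quad Proof of Theorem~\ref{thm_lower}}

\begin{proof}
Let $\bm\beta^{(0)}=\bm0$, and choose $\bm\beta^{(1)}$ of norm
$2(\log G)^A/\sqrt N$. Since $n_g=O(N/G)$, eventually
$|\bm X_g'\bm\beta^{(1)}|\le(\log G)^{A+1}/\sqrt{n_gG}$ for every $g$. Apply
Lemma~\ref{lem_one} in each group, with exponent $A+1$ and
$\mu=\bm X_g'\bm\beta^{(1)}$, and draw the $F_g$ independently. This gives two
priors on $\mathcal P_N$, under which the coefficient is exactly
$\bm\beta^{(0)}$ and exactly $\bm\beta^{(1)}$.

In each group $\sum(\sqrt{p_1}-\sqrt{p_0})^2\le\mathcal D$. Squared Hellinger
distance is subadditive over products, so it is $G\cdot o(1/G)=o(1)$ for the
whole release. The total variation distance also tends to zero. For any
estimator, the two events
$\{\sqrt N\|\check{\bm\beta}-\bm\beta^{(j)}\|<(\log G)^A\}$, $j=0,1$, are
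disjoint. The two prior-averaged error probabilities therefore sum to at least
$1-o(1)$. Each of them is at most the supremum over $\mathcal P_N$.
\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\section*{Supplemental Material B: Technical Lemmas}

Lemmas~\ref{lem_sums} and~\ref{lem_binom} support the upper bounds and are
stated in the setting of Lemma~\ref{lem_design}. Lemma~\ref{lem_pert} supports
the lower bound.

Let $D_0(r)=nw_r-1$ for $1\le r\le n$, and $D_0(r)=0$ for other integers.
Define $D_{t+1}(r)=\sum_{j\le r}D_t(j)$.

\begin{tlemma}[Iterated partial sums]\label{lem_sums}
For $1\le t\le p$, $D_t$ vanishes outside $\bigcup_{i\in\mathcal I}J_i$, and on
that set
\[
 |D_t(r)|\le C\Bigl\{\frac{(1+C\eta)h(r/n)}{2\pi}\Bigr\}^t .
\]
\end{tlemma}

\begin{proof}
Each $r$ lies in at most two of the $J_i$, and $h_i\le e^{2\eta}h(r/n)$ on
$J_i$. It is therefore enough to treat one summand of \eqref{eq_w}, namely
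\[
 \chi_i(r)\bigl(h_i\one\{h_i\text{ divides }r\}-1\bigr)
 =\sum_\zeta\zeta^r\chi_i(r),
\]
where $\zeta$ runs over the $h_i$th roots of unity other than $1$. Define the
convolution operator $\mathsf A_\zeta f(r)=\sum_{j\le r}\zeta^{j-r}f(j)$. The
$t$-fold partial sum of $\zeta^r\chi_i(r)$ is
$\zeta^r\mathsf A_\zeta^t\chi_i(r)$.

Let $b$ be the uniform mass function on $\{0,\dots,h_i/\eta-1\}$. Since
$\zeta^{h_i/\eta}=1$, the sequence $\mathsf A_\zeta b$ is supported in the same
set, and $\|\mathsf A_\zeta b\|_{\ell^1}\le2/|1-\zeta|\le h_i/2$. Also
$\|\nabla b\|_{\ell^1}=2\eta/h_i$. The identity
$(1-\bar\zeta)\mathsf A_\zeta f=f-\bar\zeta\nabla\mathsf A_\zeta f$ now gives
\[
 \|\mathsf A_\zeta(b*b)\|_{\ell^1}
 \le\frac{1+\|\nabla b\|_{\ell^1}\|\mathsf A_\zeta b\|_{\ell^1}}{|1-\zeta|}
 \le\frac{1+\eta}{|1-\zeta|}.
\]
Both $\Phi_i$ and $\Phi_{i+1}$ involve $Z_i$. Hence
$\chi_i=(b*b)^{*p}*\tilde\chi$, where
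\[
 \tilde\chi(r)=P(nx_i+Z_{i-1}\le r)-P(nx_{i+1}+Z_{i+1}\le r)
\]
has finite support and $|\tilde\chi|\le1$. Let each copy of $\mathsf A_\zeta$
act on a separate factor $b*b$. Then $\mathsf A_\zeta^t\chi_i$ has finite
support and is bounded by $\{(1+\eta)/|1-\zeta|\}^t$. A finitely supported
sequence whose $t$th backward difference vanishes outside the interval $J_i$
must itself vanish outside $J_i$. This proves the claim on the support.

For $\zeta=e^{\pm2\pi\ii l/h_i}$ with $1\le l\le h_i/2$, we have
$|1-\zeta|\ge\max\{4l,2\pi(1-\eta)\}/h_i$, because $h_i\ge1/\eta$. For
$t\ge2$, use the first lower bound in two factors and the second in the
remaining ones, and sum over $\zeta$. For $t=1$, use summation by parts
instead: $\chi_i$ has total variation at most $2$, and the sums of
$h_i\one\{h_i\text{ divides }r\}-1$ over intervals are bounded by $h_i$ in
absolute value.
\end{proof}

For $1\le t\le p$ and $u\in[0,1]$, let $S_t\sim\mathrm{Bin}(n+t-1,u)$ and
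\[
 \Gamma_t(u)=E\,D_t(S_t-t+1).
\]
Then $\Gamma_t(0)=\Gamma_t(1)=0$, and differentiating the binomial
probabilities gives
\begin{equation}\label{eq_deriv}
 \Gamma_{t+1}'=(n+t)\Gamma_t\qquad(t<p).
\end{equation}

\begin{tlemma}[Binomial averages]\label{lem_binom}
For $a\in\{1,2\}$, $0\le s\le p-2$ and $t=s+a$,
\begin{align}
 \|D_t(S_t-t+1)\|_4&\le C_\eta
 \Bigl\{\frac{(1+C\eta)n\,v(u)^{1/2}}{2k}\Bigr\}^s
 \Bigl\{\frac{n\,v(u)^{3/4}}K\Bigr\}^a,\label{eq_moment}\\
 |\Gamma_a(u)|&\le C_\eta\,e^{-(2-\varepsilon)K^2/n}
 \Bigl\{\frac{n\,v(u)^{3/4}}K\Bigr\}^a.\label{eq_Gamma}
\end{align}
\end{tlemma}

\begin{proof}
We may assume $0<u<1$. Put $n'=n+t-1\le(1+\eta)n$ and $r=S_t-t+1$, so that
$r\le S_t$ and $n-r=n'-S_t$.

\step{Step 1: moments.}
If $D_t(r)\ne0$, then $h(r/n)\ge1$, and \eqref{eq_h} gives
$\min(S_t,n'-S_t)\ge p/\eta^3$. Let $\Xi=S_t(n'-S_t)/n^2$ on this last event,
and $\Xi=0$ otherwise. With $l=3p$ and falling factorials $(\cdot)_l$,
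\[
 E\,\Xi^l\le(1-3\eta^3)^{-2l}n^{-2l}E[(S_t)_l(n'-S_t)_l]
 \le\{(1+C\eta)v(u)\}^l,
\]
because the factorial moment equals $(n')_{2l}v(u)^l$. By Jensen's inequality
the final bound holds for every real exponent in $(0,3p]$. Whenever
$D_t(r)\ne0$ we have $v(r/n)\le\Xi$. In Lemma~\ref{lem_sums}, bound $s$ of the
factors $h(r/n)$ by the first entry of \eqref{eq_h}, and the other $a$ by the
second. This gives
\[
 |D_t(r)|\le C_\eta\{(1+C\eta)n/(2k)\}^s(n/K)^a\,\Xi^{s/2+3a/4}.
\]
Since $2s+3a\le3p$, \eqref{eq_moment} follows.

\step{Step 2: differentiation.}
Write $S_t$ as a sum of $n'$ Bernoulli variables $B_i$. The likelihood ratio of
parameter $u+z$ to parameter $u$ is $\prod_i\{1+z(B_i-u)/v(u)\}$. By
orthogonality, its $s$th derivative at $z=0$ has second moment
$s!^2\binom{n'}sv(u)^{-s}\le s!\{n'/v(u)\}^s$. By \eqref{eq_deriv}, the
Cauchy--Schwarz inequality and \eqref{eq_moment},
\[
 |\Gamma_a(u)|\le n^{-s}|\Gamma_t^{(s)}(u)|
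 \le C_\eta(1+C\eta)^s\Bigl(\frac{s!}{\lambda^s}\Bigr)^{1/2}
 \Bigl\{\frac{n\,v(u)^{3/4}}K\Bigr\}^a .
\]
Take $s=\lfloor\lambda\rfloor$. Stirling's formula gives
$s!/\lambda^s\le C\sqrt{1+\lambda}\,e^{-\lambda}$. The factor in front of the
braces is then at most $C_\eta e^{-(2-C\eta)k^2/n}$. Finally,
$(2-C\eta)(1-\varepsilon/8)^2\ge2-\varepsilon$ for small $\eta$.
\end{proof}

For the last lemma, let $V_r\sim\mathrm{Beta}(r,T-r)$ for $0<r<T$, with $V_0=0$
and $V_T=1$. Let $U_{r:T}$ be the $r$th smallest of $T$ independent uniforms.
For $f\in C^1[0,1]$, integration by parts gives
\begin{equation}\label{eq_beta_diff}
 Ef'(U_{r:T})=T\{Ef(V_r)-Ef(V_{r-1})\},\qquad r=1,\dots,T .
\end{equation}

\begin{tlemma}[A perturbation that avoids a given grid]\label{lem_pert}
Fix $0<c<1/2$ and $b\ge2$. Let $L\to\infty$ and $\log L=o(\log T)$, and put
$\delta=L^{-b}$. There is $\gamma=\gamma(c)>0$ such that the following
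eventually holds. For every set $\mathcal Z$ of at most $c\sqrt{TL}$ real
numbers, there is a real $q\in C^1[0,1]$ with $q(0)=q(1)=0$, and a
decomposition $\phi(r)=Eq(V_r)=\phi_1(r)+\phi_2(r)$ into sequences that vanish
at $0$ and $T$, such that:
\begin{itemize}
\item[(i)] $\|q'\|_\infty\le\sqrt T\,e^{(1/2-\gamma)L}$;
\item[(ii)] $0\le\phi_1\le L^2$, the average of $\phi_1$ over
$\{1,\dots,T-1\}$ is one, and $\phi_1(r)=0$ whenever
$\mathrm{dist}(r,\mathcal Z)\le\delta\sqrt T$;
\item[(iii)] $T^{-1}\sum_{r=1}^T\{T\nabla\phi_2(r)\}^2\le L^6\delta^3T$.
\end{itemize}
\end{tlemma}

\begin{proof}
Choose $c'\in(c,1/2)$. Then choose $\alpha\in(0,1/4)$ and $\gamma>0$ so small
that the arcsine law, with density $1/(\pi\sqrt v)$, gives $[\alpha,1-\alpha]$
mass greater than $c/c'$, and
\[
 2c'^2(1+\alpha)/(1-2\alpha)^2<1/2-2\gamma .
\]
Below, $c_1$ and $C$ are positive constants that depend only on these choices
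and may change from line to line.

\step{Step 1: sparse blocks.}
Split $[\alpha T,(1-\alpha)T)$ into half-open blocks of a common length
$H\in[L\sqrt T,2L\sqrt T]$. Call a block $I$ sparse if
$K_I=|\mathcal Z\cap I|$ is at most $c'\sqrt{TL}$ times the arcsine mass of
$I/T$. The other blocks have total mass at most $c/c'$. Hence there are at
least $c_1T/H$ sparse blocks. From now on $I$ ranges over these.

Let $H'=(1-2\alpha)H$, and let $W_I(x)$ be the product
\[
 \prod_{z\in\mathcal Z\cap I}\sin^2\{\pi(x-z)/H'\}
\]
divided by its maximum over $x\in\mathbb R$. An empty product equals one.
Since $W_I$ has period $H'$, it equals one at some point $Tu_I\in I$ at
distance at least $\alpha H$ from both ends of $I$. Distinct points $Tu_I$ are
thus at least $2\alpha L\sqrt T$ apart. Write
\[
 W_I(x)=\sum_{|l|\le K_I}a_le^{\ii t_lx},\qquad t_l=2\pi l/H',\qquad
 |a_l|\le1 .
\]
Let $\omega_I=2\pi K_I/H'$. The arcsine mass of $I/T$ is
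$(1+o(1))H/\{\pi T\sqrt{v(u_I)}\}$, uniformly in $I$. Therefore
\begin{equation}\label{eq_freq}
 \tfrac12(1+\alpha)T\,v(u_I)\,\omega_I^2\le(\tfrac12-2\gamma)L,
 \qquad \omega_I\le C\sqrt{L/T}.
\end{equation}
Bernstein's inequality for trigonometric polynomials gives
$|W_I'|\le\omega_I$ and $|W_I''|\le\omega_I^2$.

\step{Step 2: windows.}
Define
\[
 \pi_I(u)=\Bigl(\frac u{u_I}\Bigr)^{\alpha Tu_I}
 \Bigl(\frac{1-u}{1-u_I}\Bigr)^{\alpha T(1-u_I)}=e^{-\alpha Td_I(u)},
 \qquad \bar\pi_I(r)=E\pi_I(V_r),
\]
where $d_I(u)$ is the Kullback--Leibler divergence of Bernoulli$(u_I)$ from
Bernoulli$(u)$. We have
\[
 2(u-u_I)^2\le d_I(u)\le\frac{(u-u_I)^2}{v(u)},\qquad
 d_I(u)\ge\alpha\log\frac1{v(u)}-\log2,
\]
and $\pi_I'(u)=\alpha T(u_I-u)\pi_I(u)/v(u)$. Hence, for large $T$,
\begin{equation}\label{eq_window}
 \pi_I(u)+T^{-1/2}|\pi_I'(u)|\le Ce^{-\alpha T(u-u_I)^2}.
\end{equation}
By Hoeffding's inequality, $V_r$ and $U_{r:T}$ deviate from $r/T$ by more than
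$x$ with probability at most $Ce^{-c_1Tx^2}$. With \eqref{eq_beta_diff}, this
yields
\begin{equation}\label{eq_window2}
 \bar\pi_I(r)+\sqrt T\,|\nabla\bar\pi_I(r)|\le Ce^{-c_1(r-Tu_I)^2/T}.
\end{equation}
If $|r-Tu_I|\le\sqrt T$, Chebyshev's inequality gives $|V_r-u_I|\le2/\sqrt T$
with probability at least $3/4$. The upper bound on $d_I$ then shows that
$\bar\pi_I(r)\ge c_1$.

\step{Step 3: exact inversion.}
For $V\sim\mathrm{Beta}(\nu_1,\nu_2)$ and $\mathrm{Re}\,\zeta>0$, Euler's
integral gives
\begin{equation}\label{eq_euler}
 E(1-V+V\zeta)^{-\nu_1-\nu_2}=\zeta^{-\nu_1}.
\end{equation}
For $\zeta>0$ this follows by substituting $x=V/(1-V)$, and it extends by
analytic continuation. Using principal powers, define
\[
 q_I(u)=\pi_I(u)\sum_{|l|\le K_I}a_l\,e^{-\ii\alpha Tu_It_l}
 \bigl(1-u+ue^{-\ii t_l}\bigr)^{-(1+\alpha)T},\qquad q^\circ=\sum_Iq_I .
\]
The function $q^\circ$ is real and continuously differentiable, and it vanishes
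at $0$ and $1$. The density of $V_r$ multiplied by $\pi_I$ equals
$\bar\pi_I(r)$ times a beta density with $\nu_1=r+\alpha Tu_I$ and
$\nu_1+\nu_2=(1+\alpha)T$. So \eqref{eq_euler} gives
\[
 \phi^\circ(r):=Eq^\circ(V_r)=\sum_I\bar\pi_I(r)W_I(r).
\]
By \eqref{eq_window2}, $0\le\phi^\circ\le C$. Within distance $c_1\sqrt{T/L}$
of $Tu_I$ we have $W_I\ge1/2$ and $\bar\pi_I\ge c_1$. Summing over the sparse
blocks gives
\begin{equation}\label{eq_mass}
 \frac1{T-1}\sum_{r=1}^{T-1}\phi^\circ(r)\ge c_1L^{-3/2}.
\end{equation}

\step{Step 4: the size of the derivative.}
We have $|1-u+ue^{-\ii t}|^2\ge1-v(u)t^2$, $v(u)\le v(u_I)+|u-u_I|$, and
$T\omega_I^4\to0$. Therefore \eqref{eq_freq} gives
\[
 \bigl|1-u+ue^{-\ii t_l}\bigr|^{-(1+\alpha)T}
 \le2\exp\{(\tfrac12-2\gamma)L+CL|u-u_I|\}.
\]
Differentiating the power in $u$ multiplies this bound by at most
$CT\omega_I\le C\sqrt{TL}$. The sum defining $q_I$ has at most $CL^{3/2}$
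terms. Also $CL|u-u_I|\le\alpha T(u-u_I)^2/2+o(1)$. By \eqref{eq_window} and
the separation of the $u_I$,
\begin{equation}\label{eq_qprime}
 |(q^\circ)'(u)|\le CL^2\sqrt T\,e^{(1/2-2\gamma)L}
 \sum_Ie^{-\alpha T(u-u_I)^2/2}\le CL^2\sqrt T\,e^{(1/2-2\gamma)L}.
\end{equation}

\step{Step 5: removing a neighborhood of the grid.}
Suppose that $|r-z|\le4\delta\sqrt T$ for some $z\in\mathcal Z$. If $z\in I$,
then $W_I$ has a double zero at $z$, so $W_I(r)\le CL\delta^2$ and
$|\nabla W_I(r)|\le CL\delta/\sqrt T$. If $z\notin I$, then
$|r-Tu_I|\ge\alpha L\sqrt T/2$. By \eqref{eq_window2}, the blocks of the second
kind contribute $O(e^{-c_1L^2})$ in total to $\phi^\circ(r)$ and to
$\sqrt T\nabla\phi^\circ(r)$. The product rule gives
\begin{equation}\label{eq_near}
 \phi^\circ(r)\le CL\delta^2,\qquad
 |\nabla\phi^\circ(r)|\le CL\delta/\sqrt T .
\end{equation}
Set
\[
 \phi_2^\circ(r)=\phi^\circ(r)\min\Bigl\{1,
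 \Bigl(2-\frac{\mathrm{dist}(r,\mathcal Z)}{\delta\sqrt T}\Bigr)_+\Bigr\},
 \qquad \phi_1^\circ=\phi^\circ-\phi_2^\circ .
\]
Then $0\le\phi_1^\circ\le C$, and $\phi_1^\circ$ vanishes within
$\delta\sqrt T$ of $\mathcal Z$. By \eqref{eq_near},
$|\nabla\phi_2^\circ|\le CL\delta/\sqrt T$. This difference is nonzero at no
more than $C|\mathcal Z|\delta\sqrt T\le C\delta T\sqrt L$ integers. Hence
\[
 T^{-1}\sum_r\{T\nabla\phi_2^\circ(r)\}^2\le CL^{5/2}\delta^3T .
\]
Since $\phi_2^\circ\le CL\delta^2\le CL^{-3}$, \eqref{eq_mass} shows that
$\phi_1^\circ$ has average at least $c_1L^{-3/2}$. Divide $q^\circ$,
$\phi_1^\circ$ and $\phi_2^\circ$ by that average to obtain $q$, $\phi_1$ and
$\phi_2$. For large $L$, (ii) and (iii) follow from the bounds in this step,
and (i) follows from \eqref{eq_qprime}.
\end{proof}

\end{document}
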